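# How Fast the Damping Factor May Be Reduced at Singular Solutions of Nonlinear Regression Problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Meyer's damped least squares method divides the damping factor by $\nu=4$ at each successful iteration. We study which factors $\nu$ can be used at zero-residual solutions with a rank-deficient Jacobian. Consider singular zeros of order $d$ that satisfy a constant rank condition and an orthogonality condition. With unit steps, all such zeros are locally attracting if and only if $\nu<(d/(d-1))^{2d}$. For $d=2$, the best worst-case rate is attained exactly when $4\le\nu<16$. A prescribed nonincreasing damping sequence attains the best rate for every order if and only if $\lambda_i^{1/i}\to\exp(-2)$. Without orthogonality, each zero of order $d$ still admits some $\nu>1$. However, with unit steps and identity weights, every $\nu>1$ fails on some cubic problem in two variables.

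## 1. Introduction

We consider the nonlinear regression problem

$$\underset{\theta}{\text{minimize}}\ \ s(\theta)=\|e(\theta)\|^2,\qquad e(\theta)=f(\theta)-y, \tag{1.1}$$

where $f$ is a continuously differentiable mapping from $E^p$ to $E^n$. Our concern is the case in which the model fits exactly but the Jacobian at the solution is rank deficient.

Meyer's rate theorem [1, Theorem 3] asks of the damping factors $\lambda_i$ only that they tend to zero, but it assumes full column rank. He points to singular problems as those on which damping has a theoretical advantage, and leaves them untested. We show that on such problems the speed at which $\lambda_i$ decreases is restricted from both sides.

Let $\lambda_i=\lambda_0\nu^{-i}$, and take unit steps. Section 2 defines the zeros of type $(d,0)$. At these, $f'$ is Lipschitz, its rank is constant on the solution set, the error grows with order $d$, and an orthogonality condition holds. The best worst-case rate on this class is $1-1/d$, and it is attained exactly when

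$$\Big(\frac d{d-1}\Big)^{2d-2}\le\nu<\Big(\frac d{d-1}\Big)^{2d}. \tag{1.2}$$

Below this range, convergence is slower. At or above its upper end, unit steps can be repelled from the solution, and no choice of step-length factors in $(0,1]$ guarantees a rate bounded away from 1. The intervals (1.2) are nested, and their only common point is $\exp(2)=7.389\ldots$.

Section 2 describes the method, the earlier work and the class of solutions. Convergence is proved in Section 3, with or without orthogonality. Section 4 contains the lower bounds. For even $d$ and identity weights, it also gives polynomial examples of divergence. Two standard problems are discussed in Section 5.

The notation follows [1]. Norms $\|\cdot\|$ are Euclidean, $F=f'(\theta)^Tf'(\theta)$, and $D$ is the diagonal part of $F$. The set of zeros of $e$ is $Z$. For $z\in Z$, the null space of $f'(z)$ is $N_z$, and $P_z$ is the orthogonal projector onto the complement of the range of $f'(z)$. The *rate* of a sequence with limit $\theta^\infty$ is $\limsup\|\theta^i-\theta^\infty\|^{1/i}$.

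## 2. Damping Rules and Singular Solutions

The correction of Levenberg [2] and Marquardt [3] solves

$$\underset{\Delta}{\text{minimize}}\ \ \|e(\theta)+f'(\theta)\Delta\|^2+\lambda\Delta^TW(\theta)\Delta, \tag{2.1}$$

where $W=I$ or $W=D$. Either choice is allowed below unless one is specified. When $W=D$ we assume that no column of $f'$ vanishes at the solution.

**Damped Least Squares with Prescribed Damping**

1) Take the next term $\lambda_i$ of a positive sequence fixed in advance.

2) Find the solution $\Delta^i$ of (2.1) with $\theta=\theta^i$ and $\lambda=\lambda_i$.

3) Choose $\gamma_i\in(0,1]$ and put $\theta^{i+1}=\theta^i+\gamma_i\Delta^i$.

In exact arithmetic, Meyer's Modified Damped Least Squares (MDLS) method has this form, with $W=D$, $\lambda_i=\lambda_04^{-i}$, and $\gamma_i$ found by halving. Our convergence theorem concerns unit steps, $\gamma_i=1$. Our lower bounds on rates hold for all $\gamma_i\in(0,1]$. Rules that raise the damping after a rejected step, as Marquardt's does, are not treated.

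Newton's method has the classical rate $1-1/d$ at a scalar zero of multiplicity $d$. For singular systems, Reddien [4] and Griewank [5] obtained convergence from cones and starlike domains. Izmailov, Kurennoy and Solodov [6] extended this theory to damped corrections. Griewank and Osborne [7] showed that Newton's method can behave erratically at irregular singularities, and our examples exploit behavior of that kind.

With damping computed from the current iterate, Yamashita and Fukushima [8] proved quadratic convergence under a Lipschitz error bound, and Ahookhosh et al. [9] treated Hölder error bounds. Davis, Drusvyatskiy and Jiang [10] obtained nearly linear convergence of a gradient method under fourth-order growth and constant rank. These are conditions a) and b) below for $d=2$.

The closest work is that of Díaz, Jiang and Labassi [11]. They prove linear convergence with geometrically decreasing damping under an alignment condition that covers overparameterized factorizations. Their conditions on the parameters are sufficient ones. To our knowledge, exact limits on the reduction factor have not been given before.

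Let $d\ge2$ be an integer. We call $\theta^*\in Z$ a *zero of order $d$* if $f'$ is Lipschitz on an open neighborhood $U$ of $\theta^*$, and there are $c,C>0$ such that:

a) $\|e(\theta)\|\ge c\operatorname{dist}(\theta,Z)^d$ on $U$.

b) The rank of $f'(z)$ is constant on $Z\cap U$.

c) For $z\in Z\cap U$ there are continuously differentiable mappings $H_z:E^p\to E^n$, positively homogeneous of degree $d$, with $H_z'(x)$ continuous in $(z,x)$ and

$$\|(f'(z+x)-H_z'(x))v\|\le C\|x\|^d\|v\|\qquad(x,v\in N_z,\ \|x\|\le c).$$

Condition b) is automatic at an isolated zero. By Taylor's theorem, c) holds for $d=2$ whenever $f''$ is Lipschitz. It holds for larger $d$ if $f^{(d)}$ is Lipschitz and the derivatives of orders $2,\dots,d-1$ at each $z$ vanish on $N_z$. Integration of c) gives

$$e(z+x)=H_z(x)+O(\|x\|^{d+1})\qquad(x\in N_z). \tag{2.2}$$

Put $|x|_z^2=x^TW(z)x$. Let $X_z$ be the set of nonzero $x\in N_z$ that are limits of vectors $t_k(\theta_k-z_k)$. Here $t_k>0$, $\theta_k\to z$, and $z_k$ is a point of $Z$ nearest to $\theta_k$ in the norm $|\cdot|_z$. At an isolated zero, $X_z=N_z\setminus\{0\}$. A zero of order $d$ has *type $(d,\sigma)$*, where $0\le\sigma<1$, if the following holds for all $z\in Z$ near it:

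d) $|v^TW(z)x|\le\sigma|v|_z|x|_z$ whenever $x\in X_z$, $v\in N_z$ and $P_zH_z'(x)v=0$.

The case $\sigma=0$ is the orthogonality condition. It holds under the classical regularity assumption that $P_zH_z'(x)$ is injective on $N_z$, imposed for all $x\in X_z$. Section 5 gives a standard problem that satisfies it without being regular.

Finally, $\theta^*$ is *attracting* for a method if, for each neighborhood $V$ of $\theta^*$, every start sufficiently near $\theta^*$ yields iterates that remain in $V$ and converge to a point of $Z$.

## 3. Convergence Properties

We first show that d) only assigns a number to the zero and imposes no further restriction.

**Lemma 1:** Every zero of order $d$ has type $(d,\sigma)$ for some $\sigma<1$.

**Proof:** Let $z\in Z$ be near $\theta^*$, and let $x\in X_z$ with $|x|_z=1$. In the definition of $X_z$, put $h_k=\theta_k-z_k$ and $r_k=|h_k|_z$, so that $h_k/r_k\to x$. Let $x_k$ be the projection of $h_k$ on $N_{z_k}$. Using the generalized inverse, put $u_k=-f'(z_k)^+H_{z_k}(x_k)$.

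By b), $h_k-x_k=o(r_k)$ and $u_k=O(r_k^d)$. Hence the point $z_k+x_k+u_k$ has $|\cdot|_z$-distance $(1+o(1))r_k$ from $Z$. By (2.2), its error is $P_{z_k}H_{z_k}(x_k)+O(r_k^{d+1})$. Condition a) now gives $\|P_zH_z(x)\|\ge c'>0$, with $c'$ independent of $z$ and $x$.

If $v$ is as in d), Euler's identity gives $P_zH_z'(x)(x-tv)=dP_zH_z(x)$ for all real $t$. Thus $|x-tv|_z$ has a uniform positive lower bound, which proves d) with some $\sigma<1$. ∎

Define

$$q_d=1-1/d,\qquad q(d,\sigma)=\big(q_d^2+\sigma^2(1-q_d^2)\big)^{1/2}<1 .$$

The next lemma shows that, at distance $r$ from the solutions, any damping factor well between $r^{2d}$ and $r^{2d-2}$ gives nearly this contraction.

**Lemma 2:** Let $\theta^*$ have type $(d,\sigma)$, and let $q(d,\sigma)<q<1$. Measure distances by $|\cdot|=|\cdot|_{\theta^*}$. There are $K,\delta>0$ such that the function

$$R(\theta)=\max\{\operatorname{dist}(\theta,Z),\ (\|e(\theta)\|/K)^{1/d}\}$$

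has the following property. If $r>0$ and

$$|\theta-\theta^*|\le\delta,\qquad R(\theta)\le r,\qquad r^{2d}/\delta\le\lambda\le\delta r^{2d-2}, \tag{3.1}$$

then the solution of (2.1) satisfies $|\Delta|\le r$ and $R(\theta+\Delta)\le qr$.

**Proof:** Inner products $\langle\cdot,\cdot\rangle$ and orthogonality in $E^p$ will refer to $W(\theta^*)$. Choose $C_1$ so that $\|H_z'(x)v\|\le C_1|x|^{d-1}|v|$ for $z$ near $\theta^*$, and put $K=(2^dC_1+1)/q^d$.

If no $\delta$ works, there is a sequence of counterexamples $(\theta,r,\lambda)$ with $\delta\to0$. By (3.1), $r\le\delta\to0$. Order symbols will refer to this sequence, and their constants may depend on $K$.

Let $z$ be a zero nearest to $\theta$. Put $A=f'(z)$ and $J=f'(\theta)$, and write $\theta-z=x+u$ with $x\in N_z$ and $u\perp N_z$. By (2.2),

$$e(\theta)=H_z(x)+Au+O(r^{d+1}+r|u|).$$

By b), $A$ is uniformly bounded below on $N_z^\perp$. Since $\|e(\theta)\|\le Kr^d$, it follows that $u=O(r^d)$. Consequently

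$$J=A+O(r),\qquad Jv=H_z'(x)v+O(r^d|v|)\quad(v\in N_z), \tag{3.2}$$

and Euler's identity gives

$$e(\theta)=J(x/d+u)+O(r^{d+1}). \tag{3.3}$$

Let $\Phi$ be the objective in (2.1), and let $g=-(x/d+u)$. Since $\Delta$ minimizes $\Phi$,

$$\Phi(g)=\Phi(\Delta)+\|J(g-\Delta)\|^2+\lambda(g-\Delta)^TW(\theta)(g-\Delta).$$

By (3.3) and $r^{2d}=o(\lambda)$, we have $\Phi(g)/\lambda=|x|^2/d^2+o(r^2)$. Because $W(\theta)\to W(\theta^*)$, we obtain

$$\|e(\theta)+J\Delta\|^2/\lambda+|\Delta|^2+|\Delta+x/d|^2\le|x|^2/d^2+o(r^2). \tag{3.4}$$

Thus $|\Delta|\le r$ eventually. Also $e(\theta)+J\Delta=o(r^d)$, since $\lambda=o(r^{2d-2})$.

Write $\Delta=\xi+\omega$ with $\xi\in N_z$ and $\omega\perp N_z$. Both $J\Delta$ and $J\xi$ are $O(r^d)$, so $\omega=O(r^d)$. For $0\le t\le1$, condition c) now gives

$$(f'(\theta+t\Delta)-J)\Delta=(H_z'(x+t\xi)-H_z'(x))\xi+O(r^{d+1}).$$

Integrating, we find that eventually

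$$\|e(\theta+\Delta)\|\le(2^dC_1+o(1))r^d\le K(qr)^d .$$

It remains to bound the distance to $Z$. Pass to a subsequence on which $x/r\to\bar x$ and $(\xi+x/d)/r\to\bar v$. Both limits lie in $N_{\theta^*}$. Moreover $|\bar x|\le1$, and $\bar x\in X_{\theta^*}$ unless $\bar x=0$. By (3.2) and (3.3),

$$e(\theta)+J\Delta=H_z'(x)(\xi+x/d)+A(\omega+u)+O(r^{d+1}).$$

Apply $P_z$ and divide by $r^d$. Since $P_z\to P_{\theta^*}$ by b), the limit is $P_{\theta^*}H'_{\theta^*}(\bar x)\bar v=0$.

Inequality (3.4) gives $|\bar v-\bar x/d|^2+|\bar v|^2\le|\bar x|^2/d^2$, that is, $|\bar v|^2\le\langle\bar v,\bar x\rangle/d$. With d), this implies $|\bar v|\le\sigma/d$ and $\langle\bar v,\bar x\rangle\le\sigma^2/d$. Therefore

$$\lim\frac{|\theta+\Delta-z|^2}{r^2}=|q_d\bar x+\bar v|^2\le q_d^2+\Big(2q_d+\frac1d\Big)\frac{\sigma^2}d=q(d,\sigma)^2<q^2 .$$

All the conclusions thus hold far along the subsequence, which is a contradiction. ∎

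**Theorem 1:** Let $\theta^*$ have type $(d,\sigma)$. Suppose that $\lambda_i^{1/i}\to1/\nu$, where $1<\nu<q(d,\sigma)^{-2d}$. Then $\theta^*$ is attracting for the method with unit steps. From every sufficiently near start, the rate is at most

$$\bar q=\max\{q(d,\sigma),\ \nu^{-1/(2d-2)}\}.$$

**Proof:** The interval $(\bar q,\nu^{-1/(2d)})$ is nonempty. For each $q$ in it,

$$q^{2di}/\lambda_i\to0,\qquad\lambda_i/q^{(2d-2)i}\to0. \tag{3.5}$$

Fix such a $q$ and a neighborhood $V$. Take $K,\delta$ from Lemma 2. Decrease $\delta$ so that the closed $\delta$-ball lies in $V$ and all its zeros have type $(d,\sigma)$.

Choose $j$ so that $\sum_{i\ge j}q^i<\delta/2$ and the last condition in (3.1) holds with $r=q^i$, $\lambda=\lambda_i$ for all $i\ge j$. Each iteration is continuous near $\theta^*$ and leaves $\theta^*$ fixed. For sufficiently near starts, therefore, $\theta^0,\dots,\theta^j$ lie within $\delta/2$ of $\theta^*$, and $R(\theta^j)\le q^j$.

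By induction, Lemma 2 gives $R(\theta^i)\le q^i$ and $|\Delta^i|\le q^i$ for all $i\ge j$, and the iterates remain in the ball. They converge to a zero $\theta^\infty$.

To obtain the stated rate, take $\bar q<q'<q<q''<\nu^{-1/(2d)}$. Apply Lemma 2 at $\theta^\infty$ with $q'$, and call the resulting function $\tilde R$. Since $\tilde R(\theta^i)=O(q^i)$, we have $\tilde R(\theta^k)\le(q'')^k$ for large $k$.

For $i\ge k$ put $r_i=(q'')^k(q')^{i-k}$. These numbers lie between $(q')^i$ and $(q'')^i$. By (3.5), the lemma applies successively with $r=r_i$ if $k$ is large enough. Hence $\theta^i-\theta^\infty=O((q')^i)$. Now let $q'$ decrease to $\bar q$. ∎

## 4. Limits on the Reduction Factor

For $\theta\in E^3$, let $(\rho,\varphi)$ be polar coordinates of the projection of $\theta$ on the plane $\theta_1+\theta_2+\theta_3=0$. Fix $a\ge8d$ and define

$$e(\theta)=\big(\theta_1+\theta_2+\theta_3,\ \ \rho^d,\ \ \rho^{d+1}\cos(\varphi+a\log\rho),\ \ \rho^{d+1}\sin(\varphi+a\log\rho)\big). \tag{4.1}$$

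The last two components are taken to be zero when $\rho=0$. Their $k$th derivatives are $O(\rho^{d+1-k})$. Thus the derivatives of $e$ of order $d-1$ are locally Lipschitz, and so are those of order $d$ when $d$ is even.

The origin is the only zero, and $D(0)=I$. It has type $(d,0)$, with $H_0=(0,\rho^d,0,0)$. The sum of squares is the convex polynomial $(\theta_1+\theta_2+\theta_3)^2+\rho^{2d}+\rho^{2d+2}$, which does not depend on $a$.

**Theorem 2:** For problem (4.1) there is a ball $\mathcal B$ about the origin with the following property. Let $\{\lambda_i\}$ be nonincreasing, and let the $\gamma_i\in(0,1]$ be arbitrary. Suppose the iterates lie in $\mathcal B$ and $\rho_0>0$, and put $Q=\limsup\|\theta^i\|^{1/i}$. Then:

(a) $Q\ge q_d$ and $Q^{2d-2}\ge\limsup\lambda_i^{1/i}$.

(b) If $\liminf\lambda_i^{1/i}<q_d^{2d}$, then $Q>q_d$.

(c) If $\lambda_i=O(q_d^{2di})$, then $Q\ge a/\sqrt{1+a^2}$, and the $\gamma_i$ cannot all equal 1.

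**Proof:** First let $W=I$, so that (2.1) separates into a planar part and a part normal to the plane. Denote the radial and tangential components of the planar correction by $\rho\alpha$ and $\rho\beta$, and put $\mu=\rho^{2d}/\lambda$. After division by $\rho^{2d}$, the planar objective is

$$(1+d\alpha)^2+\rho^2\big[(1+(d+1)\alpha)^2+(\beta+a\alpha)^2+(\alpha^2+\beta^2)/\mu\big].$$

Its minimizer is $\alpha=-\kappa$, $\beta=a\tau\kappa$, where

$$\tau=\frac\mu{1+\mu},\qquad\kappa=\frac{d+(d+1)\rho^2}{d^2+\rho^2\big[(d+1)^2+a^2/(1+\mu)+1/\mu\big]} .$$

In the unit ball, $0<\kappa\le\min\{1/d,\ (2d+1)\rho^{2d-2}/\lambda\}$, and the whole correction $\Delta_I$ is bounded independently of $\lambda$.

For $W=D$, the matrix $D-I$ is nonnegative, diagonal and $O(\rho^{2d-2})$. The correction differs from $\Delta_I$ by

$$-\lambda(F+\lambda D)^{-1}(D-I)\Delta_I=O(\rho^2).$$

For both weights, therefore,

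$$\rho_{i+1}/\rho_i=\big[(1-k_i)^2+a^2\tau_i^2k_i^2\big]^{1/2}+O(\rho_i),\qquad k_i=\gamma_i\kappa_i, \tag{4.2}$$

with a constant depending only on $a$ and $d$. Choose $\mathcal B$ inside the unit ball, so small that the remainder is at most $1/4$ in absolute value and that $\kappa\ge1/(2d)$ whenever $\mu\ge1$. Then $\rho_{i+1}\ge\rho_i/4$.

Let $G(\tau)$ be the minimum of the square root in (4.2) over $0\le k\le1/d$. This function is continuous and nondecreasing. It satisfies $G(\tau)>q_d$ for $\tau>0$, and $G(1)\ge a/\sqrt{1+a^2}$.

Put $m_i=\rho_i/q_d^i$. Distinguishing the cases $\rho_i\ge q_d^{i/2}$ and $\rho_i<q_d^{i/2}$, we get

$$m_{i+1}\ge\min\Big\{\tfrac14q_d^{-i/2},\ \big(G(\tau_i)/q_d-Cq_d^{i/2}\big)m_i\Big\}. \tag{4.3}$$

Since $\sum q_d^{i/2}$ converges, $m_*=\inf m_i>0$. Hence $Q\ge q_d$.

For the second part of (a) we may assume $Q<1$, so that $\sum\rho_i<\infty$. Put $t_j=(\lambda_j/j)^{1/(2d-2)}$. For large $j$ there is a last index $l\le j$ with $\rho_l>t_j$. For $l<i<j$ we have $k_i\le(2d+1)/j$, because $\lambda_i\ge\lambda_j$. The product of the ratios (4.2) over these $i$ is thus bounded below by a positive constant independent of $j$. So $\rho_j/t_j$ is bounded away from zero, which proves (a).

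In case (b), there is an $\eta>0$ such that $\lambda_j\le q_d^{2d(1+\eta)j}$ for infinitely many $j$. For such $j$, and $j\le i\le(1+\eta)j$, we have $\mu_i\ge m_*^{2d}$. When $j$ is large, the multiplier of $m_i$ in (4.3) exceeds a fixed number greater than 1 throughout this range. Hence $m_{\lfloor(1+\eta)j\rfloor}$ grows exponentially along these $j$, and $Q>q_d$.

In case (c), all the $\mu_i$ are bounded away from zero. Then (4.3) gives $m_i\to\infty$, so $\mu_i\to\infty$ and $\tau_i\to1$. Either $Q=1$, or else $\rho_i\to0$ and (4.2) gives $Q\ge G(1)$. If every $\gamma_i$ were 1, then eventually

$$\rho_{i+1}/\rho_i\ge a/(4d)-1/4\ge7/4,$$

which is impossible in $\mathcal B$. ∎

**Theorem 3:** (a) Fix $d\ge2$, let $\lambda_i=\lambda_0\nu^{-i}$ with $\nu>1$, and take unit steps. All zeros of type $(d,0)$ are attracting if and only if $\nu<q_d^{-2d}$. In that case their worst rate is exactly $\max\{q_d,\nu^{-1/(2d-2)}\}$.

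(b) Let $\{\lambda_i\}$ be positive and nonincreasing. Some choice of step-length factors in $(0,1]$ makes every zero of type $(d,0)$ attracting with rate at most $1-1/d$, for every $d\ge2$, if and only if

$$\lim\lambda_i^{1/i}=\exp(-2).$$

When this holds, unit steps suffice.

**Proof:** Part (a) follows from Theorem 1 and Theorem 2(a), (c). For (b), note that

$$q_d^{2d}<\exp(-2)<q_d^{2d-2},$$

and that both outer terms tend to $\exp(-2)$. Sufficiency follows from Theorem 1.

Conversely, attraction for (4.1) supplies a sequence in $\mathcal B$ with $\rho_0>0$ and $Q\le q_d$. Theorem 2(a), (b) then gives

$$q_d^{2d}\le\liminf\lambda_i^{1/i}\le\limsup\lambda_i^{1/i}\le q_d^{2d-2}.$$

Let $d\to\infty$. ∎

Problem (4.1) has only finitely many derivatives. The next theorem shows that, for even $d$ and $W=I$, the threshold is the same for polynomials, apart possibly from its endpoint. It also shows that the dependence on $\sigma$ in Theorem 1 cannot be removed.

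**Theorem 4:** Let $d$ be even and $b=1/(2d+4)$. For $0<\epsilon\le1$, put $x=(\sqrt\epsilon\,\theta_1,\theta_2)$ and

$$e(\theta)=\big(\|x\|^d,\ \ x_1\|x\|^d-bx_1^{d+1}\big).$$

The origin is the only zero. It has order $d$, and it has type $(d,0)$ when $\epsilon=1$. Take $W=I$, unit steps and $\lambda_i=\lambda_0\nu^{-i}$. There are starts arbitrarily near the origin whose iterates tend to infinity in each of the following cases:

(i) $\epsilon=1$ and $\nu>q_d^{-2d}$;

(ii) $\nu>1$ is arbitrary, and $\epsilon$ is sufficiently small in terms of $d$ and $\nu$.

**Proof:** The statements about the zero hold with $H_0=(\|x\|^d,0)$. We work in the variable $x$ and use the nested arc argument familiar from dynamical systems. A subscript $+$ denotes the next iterate.

At $x=(t,tw)$ with $t>0$, write the correction as $t(\alpha,\beta)$. Put

$$\rho=\|x\|,\quad M=1+w^2,\quad B=bM^{-d/2},\quad g=1-(d+1)B,\quad\ell=\lambda t^2/\rho^{2d}.$$

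Then $B\le1/8$ and $1/2<g<1$. The linearized errors are $\rho^dA_1$ and $t\rho^dA_2$, where

$$A_1=1+d(\alpha+w\beta)/M,\qquad A_2=A_1+g\alpha-B. \tag{4.4}$$

The correction minimizes

$$A_1^2+t^2A_2^2+\ell(\alpha^2/\epsilon+\beta^2). \tag{4.5}$$

The normal equations are

$$(d/M)(A_1+t^2A_2)+t^2gA_2+\ell\alpha/\epsilon=0,\qquad(dw/M)(A_1+t^2A_2)+\ell\beta=0, \tag{4.6}$$

and they imply

$$\beta=w(\alpha/\epsilon+t^2gA_2/\ell). \tag{4.7}$$

*Step 1: $0\le A_1\le1$ and $\alpha<1$.* Suppose $A_1<0$. If $A_2<0$, then (4.6) gives $\alpha>0$ and $w\beta\ge0$. If $A_2\ge0$, then (4.4) and (4.7) give the same signs. Either way $A_1>1$, which is absurd.

Suppose $A_1>1$. Using (4.6) if $A_2>0$, and (4.4) with (4.7) otherwise, we get $\alpha<0$ and $w\beta\le0$. This gives $A_1<1$, again absurd. Finally, $\alpha\ge1$ would give $A_2>0$, contradicting the first equation of (4.6).

Since $x^Tx_+=\rho^2(1-(1-A_1)/d)$, we have $\rho_+\ge q_d\rho$. When $t_+>0$, the same identity reads

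$$ww_+=\frac{M\,(1-(1-A_1)/d)}{1+\alpha}-1. \tag{4.8}$$

*Step 2: the damping becomes and stays small.* Let $w_1=1/(8d)$ and

$$\mathcal C=\{t>0,\ |w|\le2\},\qquad\mathcal S=\{t>0,\ w_1\le|w|\le2\}.$$

On $\mathcal C$ we have $B\ge B_0=b5^{-d/2}$. We choose positive constants in the order $\eta$, $L_0$, $\epsilon$ (in case (ii) only), $\bar\lambda$. Each is sufficiently small in terms of $d$, $\nu$ and its predecessors. In particular, $\eta<B_0$ and $\nu(1-\eta)^{2d}>1$.

Put $L=\lambda/\rho^{2d}$ in case (i), and $L=\lambda/t^{2d-2}$ in case (ii). Call an iterate *good* if it lies in $\mathcal C$, with $\lambda\le\bar\lambda$ and $L<L_0$. At a good iterate $\ell\le L_0$, and in case (i) also $\ell/t^2\le L_0$.

We claim that a sequence staying in $\mathcal C$ becomes good, and that goodness persists while the iterates remain in $\mathcal C$. In case (i), this follows from $L_+\le L/(\nu q_d^{2d})$.

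In case (ii), let $x,x_+\in\mathcal C$ and $\lambda\le\bar\lambda$. Then $t_+\ge\rho_+/\sqrt5\ge t/5$, so $L\le5^{2-2d}L_0$ implies $L_+<L_0$. If instead $L>5^{2-2d}L_0$, then $t\le1$ and $\ell\ge5^{2-3d}L_0$. Equation (4.6) then gives $-\alpha\le(2d+1)\epsilon/\ell\le\eta$. Hence $L_+\le L/(\nu(1-\eta)^{2d-2})$, which proves the claim.

*Step 3: the axis $w=0$ repels.* We claim that $|\beta|>5|w|$ at a good iterate with $0<|w|\le w_1$. Suppose not. Then $|w\beta|\le5w_1^2$, and (4.6) gives

$$|A_1+t^2A_2|\le5\ell. \tag{4.9}$$

If $A_1\ge1/2$, then (4.4) gives $\alpha>-0.3$ and $A_2>0$, contrary to (4.9). Hence $A_1<1/2$, and $\alpha\le-1/(4d)$. Also $A_2<0$, for otherwise $A_1\le5\ell<B$, which forces $A_2<0$ by (4.4).

Equation (4.7) now gives

$$|\alpha|/\epsilon+t^2g|A_2|/\ell\le5 .$$

In case (ii) this is false for $\epsilon<1/(20d)$. In case (i) it gives $t^2|A_2|\le10\ell$. Then $A_1\le15\ell$, so $|A_2|\ge B_0/2$, and thus $\ell/t^2\ge B_0/20$. This is false for small $L_0$.

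The claim follows. Since $w_+=(w+\beta)/(1+\alpha)$, it implies $|w_+|\ge2|w|$ whenever $x_+\in\mathcal C$.

*Step 4: good iterates in $\mathcal S$.* Compare the minimum of (4.5) with its values at two points, one with $A_1=\alpha=0$ and one with $A_1=A_2=0$. With $C$ depending only on $d$, this gives

$$A_1^2+t^2A_2^2\le\min\{t^2+C\ell,\ C\ell/\epsilon\}. \tag{4.10}$$

Use the first bound if $t\le\eta/2$. Otherwise use the second, with $\ell\le\bar\lambda(2/\eta)^{2d-2}$. In both cases $A_1\le\eta$. From (4.10) and $g\alpha=B+A_2-A_1$ we also obtain

$$\alpha\ge B_0/2\qquad\text{if}\quad C\ell/\epsilon\le(B_0/4)^2\min\{1,t^2\}. \tag{4.11}$$

Next, $\alpha\ge-\eta$. In case (i) this follows from (4.11). In case (ii), $\alpha<-\eta$ would give $A_2<0$, and then $w\beta<-w_1^2\eta/\epsilon$ by (4.7). For small $\epsilon$ this contradicts $A_1\ge0$.

Thus $t_+>0$. By (4.8), $ww_+>0$ when $|w|=2$. For small $\eta$, it also gives $ww_+\le-1/(2d)$ when $|w|=w_1$, and then $|w_+|\ge4$.

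Call an arc a *crossing* if it lies in one of the two components of $\mathcal S$ and joins that component's edges. We have shown that the image of a crossing of good iterates contains a crossing of the other component.

*Step 5: choice of the start.* The positive axis is invariant, and on it each iteration is a nonconstant rational function of $t$. By (4.7),

$$(x_2)_+=x_2(1+\alpha/\epsilon+t^2gA_2/\ell).$$

On the axis, the factor in parentheses is rational in $t$ and tends to 1 as $t\to0$. For all but countably many $t_0>0$, it therefore never vanishes along the sequence starting at $(t_0,0)$. Choose such a $t_0$, as small as desired.

By Step 2, this sequence is good at some iteration $j$. Take a sufficiently short vertical segment of starts with endpoint $(t_0,0)$. Its images up to iteration $j$ lie in $\mathcal C$. Its $j$th image is good and is not contained in the axis.

Some later image leaves $\mathcal C$. Otherwise, by Step 4, no image from the $j$th on meets $|w|=w_1$. By connectedness they would all lie in $|w|<w_1$, contradicting Step 3.

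The first image that leaves $\mathcal C$ starts on the axis and avoids the origin, so it contains a crossing. That crossing is good by Step 2. Repeated use of Steps 2 and 4 now gives nested compact segments of starts. The iterates of a common point eventually remain good and in $\mathcal S$.

For these iterates $t_{i+1}\ge(1-\eta)t_i$ eventually. Since $\nu(1-\eta)^{2d}>1$, we have $\ell_i/\min\{1,t_i^2\}\to0$. By (4.11), $t_{i+1}\ge(1+B_0/2)t_i$ for all large $i$. ∎

## 5. Two Standard Problems

**Overparameterized Factorization**

Let $f(X)=\mathcal A(XX^T)$, where $X$ has $k$ columns and $\mathcal A$ is an injective linear mapping on symmetric matrices. Let $y=\mathcal A(Y)$, where $Y$ is positive semidefinite of rank less than $k$, and take $W=I$. Condition a) with $d=2$ is the known fourth-order growth of $\|XX^T-Y\|_F^2$ away from its zeros [10]. Condition b) holds because the zeros form one orbit of the orthogonal group, and c) holds because $f$ is quadratic.

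In suitable orthonormal bases, a given zero is $z=\operatorname{diag}(S,0)$ with $S$ nonsingular. An element $x$ of $X_z$ lies in $N_z$ and is normal to the orbit, so only its block $x_{22}$ is nonzero. The equation in d) implies $x_{22}v_{22}^T+v_{22}x_{22}^T=0$. Taking the trace shows that $\sigma=0$.

Unit steps therefore converge locally with rate at most $1/2$ for $4\le\nu<16$, whatever the condition numbers of $\mathcal A$ and $S$.

**Powell's Singular Function**

This problem [12] is given by

$$e(\theta)=\big(\theta_1+10\theta_2,\ \sqrt5(\theta_3-\theta_4),\ (\theta_2-2\theta_3)^2,\ \sqrt{10}(\theta_1-\theta_4)^2\big).$$

Take $W=D$, so that $W(0)=\operatorname{diag}(1,100,5,5)$. Up to scaling and interchange, the only pair of nonzero vectors in d) is $(-20,2,1,1)$ and $(-10,1,-10,-10)$. Hence

$$\sigma^2=\frac{300^2}{810\cdot1200}=\frac5{54},\qquad q(2,\sigma)^2=\frac{23}{72}.$$

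Theorem 1 gives convergence of unit steps from a full neighborhood for $1<\nu<(72/23)^2\approx9.8$. We do not claim that the bound of Theorem 1 is exact when $\sigma>0$.

In conclusion, the optimal ranges (1.2) for zeros of type $(d,0)$ are as follows, rounded to two decimals.

| $d$ | lower end | upper end (excluded) |
|---|---|---|
| 2 | 4 | 16 |
| 3 | 5.06 | 11.39 |
| 4 | 5.62 | 9.99 |
| 10 | 6.66 | 8.23 |

Meyer's factor 4 is the smallest that is optimal at second order, and it is too small at every higher order. Marquardt's customary factor 10, if applied at every iteration, is optimal at orders two and three but too large from order four on. Only $\exp(2)$ is optimal at all orders.

## REFERENCES

1. R. R. Meyer, "Theoretical and Computational Aspects of Nonlinear Regression," in Nonlinear Programming (J. B. Rosen, O. L. Mangasarian and K. Ritter, eds.), Academic Press, 1970, pp. 465-486.

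2. K. Levenberg, "A Method for the Solution of Certain Non-linear Problems in Least Squares," Quart. Appl. Math., 2 (1944), pp. 164-168.

3. D. W. Marquardt, "An Algorithm for Least-Squares Estimation of Nonlinear Parameters," J. SIAM, 11 (1963), pp. 431-441.

4. G. W. Reddien, "On Newton's Method for Singular Problems," SIAM J. Numer. Anal., 15 (1978), pp. 993-996.

5. A. Griewank, "Starlike Domains of Convergence for Newton's Method at Singularities," Numer. Math., 35 (1980), pp. 95-111.

6. A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, "Critical Solutions of Nonlinear Equations: Local Attraction for Newton-Type Methods," Math. Program., 167 (2018), pp. 355-379.

7. A. Griewank and M. R. Osborne, "Analysis of Newton's Method at Irregular Singularities," SIAM J. Numer. Anal., 20 (1983), pp. 747-773.

8. N. Yamashita and M. Fukushima, "On the Rate of Convergence of the Levenberg-Marquardt Method," Computing Suppl., 15 (2001), pp. 239-249.

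9. M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, "Local Convergence of the Levenberg-Marquardt Method under Hölder Metric Subregularity," arXiv:1703.07461.

10. D. Davis, D. Drusvyatskiy and L. Jiang, "Gradient Descent with Adaptive Stepsize Converges (Nearly) Linearly under Fourth-Order Growth," arXiv:2409.19791.

11. M. Díaz, L. Jiang and A. G. Labassi, "Preconditioned Subgradient Method for Composite Optimization: Overparameterization and Fast Convergence," arXiv:2509.11486.

12. M. J. D. Powell, "An Iterative Method for Finding Stationary Values of a Function of Several Variables," Computer J., 5 (1962), pp. 147-151.
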